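# Optimal Trace Coefficients in Off-Policy Evaluation: An Exact Bias-Variance Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step off-policy evaluation uses trace coefficients to decide how far to follow a trajectory before trusting an approximate value function. Importance sampling, Tree Backup, Retrace and V-trace make different choices. It has not been known which choice is statistically optimal, or whether traces are the right form of estimator at all. We answer both questions for a linear value model whose weighted mean-square approximation error is comparable to the sampling error. For every environment and every such error criterion, we determine the exact asymptotic bias-variance frontier over all estimators. It is attained, uniquely, by a trace estimator whose coefficients solve a scalar Bellman recursion. One natural criterion yields a smooth form of Retrace with a state-dependent cap. We also show that every rule based on importance ratios alone can lose a factor exponential in the horizon, and we find the sharp price of not knowing the size of the approximation error.

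## 1 Introduction

Off-policy evaluation is a basic task in reinforcement learning. We observe $n$ episodes collected under a behavior policy $\mu$ and wish to estimate the value $J=\mathbb E_\pi[\sum_{t=1}^H R_t]$ of a target policy $\pi$.

One approach reweights the data by products of the importance ratios $\rho_t=\pi/\mu$. It is unbiased, but its variance can be exponential in $H$, even in doubly robust form (Jiang and Li, 2016). Another approach fits a model of the action-value function, called a *critic*, to one-step temporal differences. It can have far smaller variance, but it is biased when the critic is misspecified.

Practical algorithms lie between these extremes. They replace $\rho_t$ by a *trace coefficient* $c_t$, such as $\lambda\rho_t$ or $\lambda\pi$ (Precup et al., 2000), $\lambda\min(1,\rho_t)$ (Munos et al., 2016), or $\min(\bar c,\rho_t)$ (Espeholt et al., 2018).

Our question is *which coefficients are optimal*. Munos et al. (2016) show that any $c_t\in[0,\rho_t]$ is safe for evaluation. Rowland et al. (2020) show that some tradeoff between bias, variance and contraction is unavoidable. White and White (2016) regard joint optimization across time steps as generally infeasible, and optimize one step at a time. Even on-policy, Duan and Wainwright (2022) describe the choice of multi-step weights as far from resolved. None of these results identifies the best tradeoff available to an arbitrary estimator.

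In this paper, we determine that tradeoff when the critic's approximation error is at most $B/\sqrt n$, so that bias and sampling error have the same order. We measure approximation error in a mean-square norm with arbitrary weights $\omega_t\ge0$. The optimal coefficients are

$$
c_t=\frac{\kappa\rho_t}{\kappa+\omega_tK_t},\qquad K_t=\sigma_t^2+\mathbb E_t[\rho_{t+1}c_{t+1}K_{t+1}], \tag{1}
$$

where $\sigma_t^2$ is the conditional variance of the temporal-difference error. As $\kappa$ varies, the resulting estimators trace out the whole bias-variance frontier. The choice $\kappa=B^2$ is minimax for squared error among asymptotically linear estimators, and within a factor $5/4$ among all estimators. Table 1 shows how different norms lead to familiar types of trace.

| Error is averaged over | $\omega_t$ | Optimal $c_t$ | Closest existing rule |
|---|---|---|---|
| behavior states and actions | $1$ | $\rho_t\,\kappa/(\kappa+K_t)$ | importance sampling with variable $\lambda$ |
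| behavior states, target actions | $\rho_t$ | $(1/\rho_t+K_t/\kappa)^{-1}$ | Retrace, V-trace |
| behavior states, all actions | $1/\mu$ | $\pi\,\kappa/(\kappa\mu+K_t)$ | Tree Backup |
| target trajectories | $\rho_{1:t}$ | $(1/\rho_t+\rho_{1:t-1}K_t/\kappa)^{-1}$ | truncated importance sampling |

*Table 1: Optimal coefficients for four norms. Here $\rho_{1:t}=\rho_1\cdots\rho_t$. The second rule lies between $\frac12\min(\rho_t,\kappa/K_t)$ and $\min(\rho_t,\kappa/K_t)$.*

Our remaining results concern the two inputs to (1). The quantity $K_t$ anticipates variance later in the episode. We show that this matters: every rule that uses only the importance ratios seen so far can lose a factor $2^{H/3}/(5H+10)$, however it is tuned. The parameter $\kappa$ requires knowledge of $B$. We show that adapting to unknown $B$ costs a factor $(2+o(1))\log r$, where $r$ is the ratio of the variances at the two ends of the frontier.

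### 1.1 Related Works

**Off-Policy Traces.** Thomas and Brunskill (2016) blend returns of different lengths, and Daley et al. (2023) allow coefficients to depend on the past trajectory. Chen et al. (2021) give finite-sample upper bounds for a general class of traces. Daley et al. (2024) compare on-policy returns under a variance model and leave the best weights open.

The closest rule to (1) is $\lambda$-greedy (White and White, 2016). It sets $\lambda=\mathrm{err}^2/(\mathrm{err}^2+\mathrm{variance})$, using the variance of an uncut future return. For one-step problems, Su et al. (2020a) derive weights of a similar form by minimizing an error bound, and Metelli et al. (2021) study harmonic corrections of importance ratios. Our recursion optimizes all steps jointly, accounts for fitting the critic, and comes with a matching lower bound.

**Limits of Policy Evaluation.** The unbiased end of our frontier is the efficiency bound of Jiang and Li (2016) and Kallus and Uehara (2020) for history-dependent environments. Correctly specified linear critics are studied by Duan et al. (2020) and Amortila et al. (2026). Under misspecification, Amortila et al. (2023) study optimal approximation factors, and Duan and Wainwright (2022) obtain on-policy minimax rates. These results do not give the joint tradeoff with exact constants. The balance condition in our proofs also underlies minimax weight learning (Uehara et al., 2020).

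**Local Misspecification and Adaptation.** Estimation under root-$n$ misspecification is developed by Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022). We compute biases from influence functions and Le Cam's third lemma, as Lan et al. (2025) do for stochastic optimization. Our lower bounds use the hardest one-dimensional subfamily method (Donoho, 1994; Low, 1995). Recursions related to (1) appear in the theory of optimal instruments for serially correlated errors (Hansen, 1985; Anatolyev, 2003).

Our adaptation result uses ideas of Lepski (1990) and Brown and Low (1996). Armstrong et al. (2023) establish a logarithmic price for combining a restricted and an unrestricted estimator, and Su et al. (2020b) apply Lepski's method to off-policy estimator selection.

## 2 Settings and Methodologies

### 2.1 Off-Policy Evaluation

An episode is $(S_1,A_1,R_1,\dots,S_H,A_H,R_H)$, with states in a standard Borel space and finitely many actions. Let $X_t=(S_1,A_1,R_1,\dots,S_t,A_t)$. An *environment* specifies the law of $S_1$ and the conditional law of $(R_t,S_{t+1})$ given $X_t$. It need not be Markov. A discount factor can be absorbed into the rewards.

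The policies $\mu$ and $\pi$ are known, and $\mu$ gives positive probability to every action that $\pi$ does. The ratio of their probabilities for $A_t$ is $\rho_t$. The action-value function is $Q_t=\mathbb E_\pi[\sum_{k\ge t}R_k\mid X_t]$. The critic is

$$Q^\theta_t=q_t+\phi_t^\top\theta,\qquad\theta\in\mathbb R^d,$$

where $q_t$ and $\phi_t$ are known functions of $X_t$. We allow $d=0$, which is the case of a fixed critic.

**Notations.** Expectations are under a reference environment $P_0$ and the policy $\mu$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid X_t]$ and $\mathbb E_0=\mathbb E$. The average over observed episodes is $\mathbb P_n$, and $c_{1:t}=c_1\cdots c_t$.

A *process* $f=(f_1,\dots,f_H)$ consists of bounded functions $f_t$ of $X_t$, identified up to null sets, with $f_{H+1}=0$. We write $\bar f_t$ for the average of $f_t$ over its last action under $\pi$. Thus $\mathbb E_t\bar f_{t+1}=\mathbb E_t[\rho_{t+1}f_{t+1}]$. Define

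$$
\langle f,f'\rangle=\sum_{t=1}^H\mathbb E[f_tf'_t],\qquad \|f\|_\omega^2=\langle f,\omega f\rangle,\qquad (Df)_t=f_t-\mathbb E_t\bar f_{t+1},
$$

where $\omega\ge0$ is a known process. Backward substitution shows that $D$ is a bijection on processes.

### 2.2 Trace Estimators

The temporal-difference error is $\delta_t(\theta)=R_t+\bar Q^\theta_{t+1}-Q^\theta_t$. Given coefficients $c_t$ and vectors $x_t\in\mathbb R^d$, form the eligibility trace $e_t=c_te_{t-1}+x_t$, with $e_0=0$. A *trace estimator* fits the critic and then averages the multi-step return:

$$
\mathbb P_n\sum_{t=1}^He_t\,\delta_t(\hat\theta)=0,\qquad 
\hat J=\mathbb P_n\Big[\bar Q_1^{\hat\theta}+\sum_{t=1}^Hc_{1:t}\,\delta_t(\hat\theta)\Big]. \tag{2}
$$

Standard methods use $x_t=\phi_t$. The choice $c=0$ then gives one-step least-squares temporal-difference learning, and $c=\rho$ gives the doubly robust estimator.

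### 2.3 Local Misspecification

We consider environments near one in which the critic is correct.

**Assumption 1.** The rewards and the processes $\rho,\omega,q,\phi$ are bounded, and $\langle\phi,\omega\phi^\top\rangle$ is positive definite. Under $P_0$, we have $Q=Q^{\theta_0}$ for some $\theta_0$.

Let $J_0$ be the value under $P_0$. Put $\varepsilon_0=\bar Q_1-J_0$ and $\varepsilon_t=\delta_t(\theta_0)$ for $t\ge1$. Then $\mathbb E_t\varepsilon_t=0$. Let $\sigma_t^2=\mathbb E_t\varepsilon_t^2$, which may vanish.

**Definition 1 (Local Perturbation).** A *direction* $s=(s_0,\dots,s_H)$ consists of bounded functions $s_0(S_1)$ and $s_t(X_t,R_t,S_{t+1})$ with $\mathbb E_ts_t=0$. For large $n$, the environment $P_{n,s}$ multiplies the $t$-th conditional law of $P_0$ by $1+s_t/\sqrt n$. Write $J_{n,s}$ and $Q^{n,s}$ for its value and action-value function. The *size* of $s$ is

$$\operatorname{size}(s)=\lim_{n\to\infty}\sqrt n\,\min_\theta\|Q^{n,s}-Q^\theta\|_\omega .$$

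Lemma 2 shows that this limit exists. Directions may depend on the history, so they cover hidden state as well as missing features. When the state records the history, as in sequence generation, all these perturbations are Markov.

**Definition 2 (Bias, Variance and Risk).** Let $T=(T_n)$ be any sequence of estimators, possibly randomized, and let $B>0$. Consider all subsequential limit laws of $\sqrt n(T_n-J_{n,s})$ under $n$ independent episodes from $P_{n,s}$, over all $s$ with $\operatorname{size}(s)\le B$. The suprema of their absolute means, variances and second moments are $\operatorname{Bias}_B(T)$, $\operatorname{Var}_B(T)$ and $\operatorname{MSE}_B(T)$. All three are infinite if one of the sequences is not tight or a limit has no second moment.

Our lower bounds allow $T$ to depend on both $P_0$ and $B$.

## 3 Main Results

Assumption 1 holds throughout. Fix $\kappa\in(0,\infty)$. Define $K_t$ and $c_t$ by (1), backward from $K_H=\sigma_H^2$. The same recursion defines a number $K_0$. Let

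$$
\alpha_t=\frac{\omega_t}{\kappa+\omega_tK_t},\qquad \psi_t=(D\phi)_t+\mathbb E_t[c_{t+1}\psi_{t+1}]. \tag{3}
$$

Our estimator is (2) with these $c_t$ and with $x_t=\alpha_t\psi_t$. The vector $-\psi_t$ is the expected gradient in $\theta$ of the multi-step error starting at time $t$.

To describe its performance, set

$$
\Lambda=\langle\alpha\psi,\psi^\top\rangle,\qquad \eta=\mathbb E[\bar\phi_1-c_1\psi_1],\qquad m=\Lambda^{-1}\eta,
$$

$$
z_0=1,\qquad z_t=c_tz_{t-1}+\alpha_t\psi_t^\top m,\qquad y_t=(\psi_t^\top m-K_tz_t)/\kappa. \tag{4}
$$

Finally, define

$$
v(\kappa)=\sum_{t=0}^H\mathbb E[\sigma_t^2z_t^2],\qquad\beta(\kappa)=\|y\|_\omega,\qquad F(\kappa)=v(\kappa)+\kappa\beta(\kappa)^2 .
$$

For $\kappa=\infty$, take $c=\rho$, $z_t=\rho_{1:t}$, $y=0$ and $F(\infty)=v(\infty)$.

**Lemma 1.** *The matrix $\Lambda$ is positive definite. On $(0,\infty]$, the functions $v$ and $\beta$ are continuous, $v$ is nondecreasing, and $\beta$ is nonincreasing. For finite $\kappa$,*

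$$F(\kappa)=K_0+\eta^\top\Lambda^{-1}\eta=\min_{\kappa'\in(0,\infty]}\{v(\kappa')+\kappa\beta(\kappa')^2\}.$$

We write $v(0)$ and $\beta(0)\in[0,\infty]$ for the limits as $\kappa\downarrow0$. Lemma 1 gives $v(0)\le F(\kappa)\le v(\infty)$ and $\inf_\kappa F(\kappa)=v(0)$.

### 3.1 The Bias-Variance Frontier

The quantities in (1) and (3) depend on the environment. Our first theorem shows that estimating them has no first-order cost.

**Theorem 1 (Asymptotics of the Trace Estimator).** *For each $\kappa\in(0,\infty]$ there is an estimator $\hat J_\kappa$ of the form (2), with coefficients estimated from the data, that does not depend on $P_0$ and has the following properties. For every direction $s$, the error $\sqrt n(\hat J_\kappa-J_{n,s})$ is asymptotically normal under $P_{n,s}$ with variance $v(\kappa)$. For every $B>0$,*

$$\operatorname{Bias}_B(\hat J_\kappa)=B\beta(\kappa),\qquad\operatorname{Var}_B(\hat J_\kappa)=v(\kappa).$$

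The next theorem is our main result.

**Theorem 2 (Exact Frontier).** *Let $B>0$, and let $T$ be any estimator with finite $b=\operatorname{Bias}_B(T)$ and $w=\operatorname{Var}_B(T)$.*

1. *For every $\kappa\in(0,\infty)$,*
$$\kappa\beta(\kappa)\,\frac bB+\sqrt{w\,v(\kappa)}\ \ge\ F(\kappa). \tag{5}$$
2. *There is $\kappa\in[0,\infty]$ such that $b\ge B\beta(\kappa)$ and $w\ge v(\kappa)$.*
3. *If $b\le B\beta(\kappa)$ and $w\le v(\kappa)$ for some $\kappa\in(0,\infty)$, then $\sqrt n(T_n-\hat J_\kappa)\to0$ in probability under every $P_{n,s}$.*

Part 2 says that every estimator is matched in both bias and variance by some $\hat J_\kappa$, or by their limit as $\kappa\downarrow0$. The comparison includes model-based methods, trajectory-aware traces and data-dependent blends. Part 3 says that each interior point of the frontier has only one estimator, up to asymptotic equivalence.

**Theorem 3 (Minimax Risk).** *For every $B>0$,*

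$$\tfrac45F(B^2)\ \le\ \inf_T\operatorname{MSE}_B(T)\ \le\ \operatorname{MSE}_B(\hat J_{B^2})=F(B^2).$$

*Among estimators whose limit laws all have the same variance, $\hat J_{B^2}$ is exactly minimax.*

Thus $\kappa$ should be the sample size times the squared approximation error. The last class in Theorem 3 includes all asymptotically linear estimators.

### 3.2 What the Coefficients Must Depend On

Although the perturbations may depend on the entire history, the optimal coefficients often do not.

**Proposition 1 (Markov Coefficients).** *Suppose that $P_0$, $\mu$ and $\pi$ are Markov, and that $q_t,\phi_t$ are functions of $(S_t,A_t)$. If $\omega_t$ is also such a function, then so are $K_t,c_t,\alpha_t,\psi_t$. If $\omega_t=\rho_{1:t}$, they are functions of $(S_t,A_t,\rho_{1:t})$.*

In this setting, trajectory-aware coefficients bring no improvement for the first three norms in Table 1. For the fourth, one scalar summary of the past is enough. Dependence on the state, however, cannot be dropped.

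For a fixed critic, call an estimator a *ratio rule* if it has the form

$$\mathbb P_n\Big[\bar q_1+\sum_tf_t(\rho_1,\dots,\rho_t)\,\delta_t\Big]$$

for deterministic functions $f_t$. This class contains doubly robust estimation, Retrace, V-trace, truncated importance sampling, and all fixed mixtures of their $j$-step returns. For uniform $\mu$ it also contains Tree Backup.

**Theorem 4 (Exponential Loss of Ratio Rules).** *Let $H=3k$ for an integer $k\ge1$, and let $\omega=1$ or $\omega=\rho$. There is a Markov environment with two states, two actions, uniform $\mu$, rewards in $\{-1,1\}$ and a fixed critic such that, for $B=2^k$, every ratio rule $T$ satisfies*

$$\operatorname{MSE}_B(T)\ \ge\ \frac{2^{H/3}}{5H+10}\,\operatorname{MSE}_B(\hat J_{B^2}).$$

### 3.3 Unknown Degree of Misspecification

The price of not knowing $B$ is

$$\Gamma=\inf_T\ \sup_{B>0}\ \frac{\operatorname{MSE}_B(T)}{F(B^2)},$$

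where $T$ may depend on $P_0$ but not on $B$.

**Theorem 5 (Price of Adaptation).** *Suppose $v(0)>0$, and let $r=v(\infty)/v(0)$. With $\ell=\sqrt{2\log r}$ and $\nu=1+\sqrt\Gamma$,*

$$\Gamma\le\big(\ell+\tfrac52+\sqrt{\ell+2}\big)^2,\qquad \tfrac12\nu^2+2\nu\sqrt{\log4\nu}+\log(4\nu^2)\ge\log r .$$

*Consequently $\Gamma=(2+o(1))\log r$ as $r\to\infty$, uniformly over problems.*

The estimator for the upper bound starts from a low-variance $\hat J_\kappa$ and projects it successively onto intervals around less biased ones. It uses $P_0$ only through $r$ and a finite list of pairs $(\kappa,v(\kappa))$.

## 4 Examples

The following two cases can be computed in closed form.

**Example 1 (Retrace as a Long-Horizon Limit).** Let $\pi$ be deterministic, and suppose that $\mu$ picks the target action with probability $p$ at every step. Let $\omega=\rho$ and $\sigma_t^2=\sigma^2>0$ for $t\ge1$. Then (1) becomes

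$$K_t=\sigma^2+\frac{\kappa K_{t+1}}{\kappa p+K_{t+1}}.$$

This map is increasing, concave, bounded and positive at zero. Hence $K_t$ converges to its unique positive fixed point $K$ as $H-t\to\infty$. With $\lambda=\kappa/(\kappa p+K)$ we have $K(1-\lambda)=\sigma^2$, and so

$$c_t\to\lambda\min(1,\rho_t),\qquad\frac{(1-\lambda)(1-p\lambda)}{\lambda}=\frac{\sigma^2}{\kappa},\qquad0<\lambda<1 .$$

These are exactly the Retrace$(\lambda)$ coefficients, together with a formula for $\lambda$.

**Example 2 (A Price Linear in the Horizon).** Take one state, two actions, uniform $\mu$, a target that always plays action 1, and independent uniform $\pm1$ rewards. Let $q=0$ and $\omega=1$, and use one indicator feature for each pair of time and action. Then $v(\infty)=2^{H+1}-2$.

By Lemma 3 below, $v(0)$ is the least variance of balanced weights. Here balance forces $\mathbb E[z_t\mathbf 1\{A_t=1\}]=1$, so $\mathbb Ez_t^2\ge2$. The balanced weights $z_t=\rho_t$ attain equality. Hence $v(0)=2H$, and Theorem 5 gives $\Gamma=(2\log2+o(1))H$.

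## 5 Conclusions and Discussions

We have determined the bias-variance frontier of off-policy evaluation with a locally misspecified linear critic. Trace estimators attain it, and the norm used to measure approximation error determines their coefficients.

The results are asymptotic, with the horizon and dimension fixed, and they assume a known behavior policy. The lower bounds use history-dependent perturbations. If the observed state is known to be exactly Markov and different histories lead to the same state, pooling those histories can do better. Finite-sample guarantees for the estimated coefficients, and extensions to control, are natural next steps.

## References

- Amortila, P., Huang, A., Krishnamurthy, A., and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Amortila, P., Jiang, N., and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. *ICML*.
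- Anatolyev, S. (2003). The form of the optimal nonlinear instrument for multiperiod conditional moment restrictions. *Econometric Theory*.
- Armstrong, T., Kline, P., and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.
- Armstrong, T. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics*.
- Bonhomme, S. and Weidner, M. (2022). Minimizing sensitivity to model misspecification. *Quantitative Economics*.
- Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*.
- Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. (2021). Finite-sample analysis of off-policy TD-learning via generalized Bellman operators. *NeurIPS*.
- Daley, B., White, M., Amato, C., and Machado, M. (2023). Trajectory-aware eligibility traces for off-policy reinforcement learning. *ICML*.
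- Daley, B., White, M., and Machado, M. (2024). Averaging $n$-step returns reduces variance in reinforcement learning. *ICML*.
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
- Donoho, D., Liu, R., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*.
- Duan, Y., Jia, Z., and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. *ICML*.
- Duan, Y. and Wainwright, M. (2022). Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.
- Espeholt, L., et al. (2018). IMPALA: scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*.
- Hansen, L. P. (1985). A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *Journal of Econometrics*.
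- Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
- Lan, H., Liao, L., Elmachtoub, A., Kroer, C., Lam, H., and Zhang, H. (2025). The bias-variance tradeoff in data-driven optimization: a local misspecification perspective. *NeurIPS*.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.
- Low, M. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*.
- Metelli, A. M., Russo, A., and Restelli, M. (2021). Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*.
- Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. (2016). Safe and efficient off-policy reinforcement learning. *NeurIPS*.
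- Precup, D., Sutton, R., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Rowland, M., Dabney, W., and Munos, R. (2020). Adaptive trade-offs in off-policy learning. *AISTATS*.
- Su, Y., Dimakopoulou, M., Krishnamurthy, A., and Dudík, M. (2020a). Doubly robust off-policy evaluation with shrinkage. *ICML*.
- Su, Y., Srinath, P., and Krishnamurthy, A. (2020b). Adaptive estimator selection for off-policy evaluation. *ICML*.
- Thomas, P. and Brunskill, E. (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
- Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- White, M. and White, A. (2016). A greedy approach to adapting the trace parameter for temporal difference learning. *AAMAS*.

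## A Additional Technical Details

We use two published results.

**Le Cam's third lemma** (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). Let $L_n$ be the likelihood ratio of an alternative to a null. Suppose $(Y_n,L_n)\Rightarrow(Y,L)$ under the null, with $\mathbb EL=1$. Then the alternatives are contiguous to the null, and under them $Y_n$ converges to the law $C\mapsto\mathbb E[\mathbf 1\{Y\in C\}L]$. If $(Y,\log L)$ is Gaussian, this shifts the mean of $Y$ by $\operatorname{Cov}(Y,\log L)$.

**The bounded normal mean** (Donoho et al., 1990). Given one observation from $N(\nu,1)$ with $|\nu|\le\tau$, every estimator of $\nu$ has worst-case mean squared error at least $\frac45\tau^2/(1+\tau^2)$.

### A.1 Bias and Variance of General Weights

For any process $z$, extended by $z_0=1$, define

$$g_t(z)=z_t-\rho_tz_{t-1},\qquad\iota_z=\sum_{t=0}^Hz_t\varepsilon_t,\qquad V(z)=\sum_{t=0}^H\mathbb E[\sigma_t^2z_t^2].$$

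Shifting the summation index gives, for every process $f$,

$$\langle z,Df\rangle-\mathbb E\bar f_1=\langle g(z),f\rangle. \tag{6}$$

We call $z$ *balanced* if $\langle g(z),\phi\rangle=0$.

**Lemma 2 (Local Expansion).** *For a direction $s$, let $W$ solve $(DW)_t=\mathbb E_t[s_t\varepsilon_t]$ for $t\ge1$. Then*

$$\operatorname{size}(s)=\min_\xi\|W-\phi^\top\xi\|_\omega,\qquad\sqrt n(J_{n,s}-J_0)\to\mathbb E[s_0\varepsilon_0]+\mathbb E\bar W_1 .$$

*If $T_n-J_0=\mathbb P_n\iota_z+o_P(n^{-1/2})$ under $P_0$, then under $P_{n,s}$,*

$$\sqrt n(T_n-J_{n,s})\Rightarrow N\big(\langle g(z),W\rangle,\,V(z)\big).$$

*The convergence holds jointly for finitely many such estimators.*

*Proof.* Put $W^n=\sqrt n(Q^{n,s}-Q)$. Subtracting the two Bellman equations and using $\mathbb E_ts_t=0$ gives

$$W^n_t=\mathbb E_t[s_t\varepsilon_t]+\mathbb E_t\big[(1+s_t/\sqrt n)\,\bar W^n_{t+1}\big].$$

Backward induction yields $W^n=W+O(n^{-1/2})$ in supremum norm. This proves the formula for the size. The same equation at $t=0$, with $Q_0=J$, proves the formula for the value.

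The sequences $(s_t)$ and $(z_t\varepsilon_t)$ are martingale differences for a common filtration. With $\dot s=\sum_ts_t$, it follows that

$$\mathbb E\dot s^2=\sum_t\mathbb Es_t^2,\qquad\mathbb E\iota_z^2=V(z),\qquad\mathbb E[\iota_z\dot s]=\mathbb E[s_0\varepsilon_0]+\langle z,DW\rangle .$$

Since $s$ is bounded, Taylor expansion shows that the log likelihood ratio is

$$n\,\mathbb P_n\sum_t\log(1+s_t/\sqrt n)=\sqrt n\,\mathbb P_n\dot s-\tfrac12\mathbb E\dot s^2+o_P(1). \tag{7}$$

By the central limit theorem and Le Cam's third lemma, $\sqrt n(T_n-J_0)\Rightarrow N(\mathbb E[\iota_z\dot s],V(z))$ under $P_{n,s}$, jointly over finitely many $z$. Subtract the limit of $\sqrt n(J_{n,s}-J_0)$ and apply (6). ∎

### A.2 The Recursion Gives the Optimal Weights

**Lemma 3 (Optimality).** *Fix $\kappa\in(0,\infty)$. Then $\Lambda$ is positive definite. The weights $z$ in (4) are balanced and satisfy $g(z)=\omega y$. With $W^*=\phi^\top m-\kappa y$,*

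$$DW^*=\sigma^2z,\qquad F(\kappa)=\sigma_0^2+\mathbb E\bar W_1^*=K_0+\eta^\top m. \tag{8}$$

*Moreover, all balanced weights $z'$ with $g(z')=\omega y'$ for some process $y'$ satisfy*

$$V(z')+\kappa\|y'\|_\omega^2\ge F(\kappa). \tag{9}$$

*Proof.* Note first that $c_t=\rho_t(1-\alpha_tK_t)$.

*Invertibility.* Suppose $\xi^\top\Lambda\xi=0$. Then $\alpha\psi^\top\xi=0$, and so $c\,\psi^\top\xi=\rho\,\psi^\top\xi$. Equation (3) now gives $D(\psi^\top\xi)=D(\phi^\top\xi)$, so $\psi^\top\xi=\phi^\top\xi$. Hence $\alpha\phi^\top\xi=0$, which implies $\omega\phi^\top\xi=0$. Assumption 1 gives $\xi=0$.

*Balance.* By (3), every process $f$, extended by a constant $f_0$, satisfies

$$\langle f,D\phi\rangle=f_0\,\mathbb E[c_1\psi_1]+\sum_{t=1}^H\mathbb E[(f_t-c_tf_{t-1})\psi_t]. \tag{10}$$

Taking $f=z$ gives $\langle z,D\phi\rangle=\mathbb E[c_1\psi_1]+\Lambda m=\mathbb E\bar\phi_1$. By (6), $z$ is balanced. Multiplying the recursion for $z_t$ by $\kappa+\omega_tK_t$ gives

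$$\kappa(z_t-\rho_tz_{t-1})=\omega_t(\psi_t^\top m-K_tz_t),$$

which is $g(z)=\omega y$.

*Proof of (8).* Substituting the recursion for $z_{t+1}$ into the definition of $y_{t+1}$ gives

$$\kappa\rho_{t+1}y_{t+1}=c_{t+1}\psi_{t+1}^\top m-\rho_{t+1}c_{t+1}K_{t+1}z_t. \tag{11}$$

Therefore, by (1) and (3),

$$
\begin{aligned}
\kappa(Dy)_t&=\big(\psi_t-\mathbb E_t[c_{t+1}\psi_{t+1}]\big)^\top m-\big(K_t-\mathbb E_t[\rho_{t+1}c_{t+1}K_{t+1}]\big)z_t\\
&=(D\phi)_t^\top m-\sigma_t^2z_t .
\end{aligned}
$$

This is $DW^*=\sigma^2z$. By (6) and balance,

$$v(\kappa)-\sigma_0^2=\langle z,DW^*\rangle=\mathbb E\bar W_1^*+\langle\omega y,W^*\rangle=\mathbb E\bar W_1^*-\kappa\beta(\kappa)^2 .$$

Equation (11) at $t=0$ gives $\mathbb E\bar W_1^*=\eta^\top m+\mathbb E[\rho_1c_1K_1]$. This proves (8).

*Proof of (9).* By (6), (8) and the balance of both weights,

$$\langle z'-z,\sigma^2z\rangle=\langle g(z')-g(z),W^*\rangle=-\kappa\langle y'-y,\omega y\rangle .$$

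The cross terms therefore cancel when we expand the squares:

$$V(z')+\kappa\|y'\|_\omega^2=F(\kappa)+\langle z'-z,\sigma^2(z'-z)\rangle+\kappa\|y'-y\|_\omega^2.\qquad∎$$

### A.3 A Least Favorable Family

Fix $\kappa\in(0,\infty]$ and its weights $z$. Abbreviate $v=v(\kappa)$, $\beta=\beta(\kappa)$ and $F=F(\kappa)$. For $h\in\mathbb R$, define the direction $s^h_t=hz_t\varepsilon_t$ for $0\le t\le H$.

**Lemma 4 (Reduction to One Dimension).** *We have $\sqrt n(J_{n,s^h}-J_0)\to hF$. If $\kappa$ is finite, then $\operatorname{size}(s^h)=|h|\kappa\beta$.*

*Suppose $\sqrt n(T_n-J_0)$ is tight under $P_0$. Every subsequence has a further subsequence along which, under $P_0$,*

$$\big(\sqrt n(T_n-J_0),\ \sqrt n\,\mathbb P_n\iota_z\big)\Rightarrow(Y,\Delta).$$

*Let $\mathbf P_0$ be the limit law, and put $d\mathbf P_h=e^{h\Delta-h^2v/2}d\mathbf P_0$. Along this subsequence, $\sqrt n(T_n-J_{n,s^h})$ converges under $P_{n,s^h}$ to the law of $Y-hF$ under $\mathbf P_h$. Under $\mathbf P_h$, we have $\Delta\sim N(hv,v)$, and the conditional law of $Y$ given $\Delta$ does not depend on $h$.*

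*Proof.* The process $W$ of Lemma 2 solves $DW=h\sigma^2z$. For finite $\kappa$, (8) gives $W=hW^*$ and the value shift $hF$. Balance says that $\langle y,\omega\phi\rangle=0$, so the size is $|h|\kappa\|y\|_\omega$. For $\kappa=\infty$ we have $g(z)=0$, and (6) gives the shift $hv$.

The remaining claims follow from Prohorov's theorem, expansion (7) with $\dot s=h\iota_z$, and Le Cam's third lemma. ∎

We write $\mathbf E_h$ for expectation under $\mathbf P_h$. If $v=0$, then $s^h=0$, so $F=0$ and $\beta=0$. In that case (5), Theorem 2(3) and the lower bound of Theorem 3 are immediate. We assume $v>0$ when proving them.

## B Proofs

**Proof of Lemma 1.** Positive definiteness and both formulas for $F$ follow from Lemma 3. For finite $\kappa_1<\kappa_2$, the minimum formula gives

$$\kappa_1\{\beta(\kappa_1)^2-\beta(\kappa_2)^2\}\le v(\kappa_2)-v(\kappa_1)\le\kappa_2\{\beta(\kappa_1)^2-\beta(\kappa_2)^2\}.$$

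This implies both monotonicity claims. Induction through (1), (3) and (4) shows that all the processes are continuous in $\kappa\in(0,\infty)$ in supremum norm.

Now let $\kappa\to\infty$. The process $K$ stays bounded because $0\le c\le\rho$. Hence $c-\rho$, $\kappa\alpha-\omega$ and $\psi-\phi$ are $O(1/\kappa)$. It follows that $\eta=O(1/\kappa)$ and $\kappa\Lambda\to\langle\phi,\omega\phi^\top\rangle$, so $m=O(1)$. By (4), $z_t\to\rho_{1:t}$ and $y\to0$ uniformly. This proves continuity at infinity. ∎

**Proof of Theorem 1.** Reserve $H+2$ disjoint folds of $N=\lfloor n^{1/3}\rfloor$ episodes each. If a linear system below is singular, set its solution to zero. Steps 1–3 are under $P_0$.

*Step 1: regression.* Choose nested finite partitions of the range of $X_t$ that generate its Borel sets, with at most $\sqrt N$ cells at stage $N$. Let $\hat{\mathbb E}_t$ average over the episodes of a fresh fold within each cell, returning zero on empty cells.

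Suppose $\hat U$ is a function of an episode, is built from earlier folds, is bounded by $C$, and converges to $U$ in $L^2$ in probability. We claim that $\hat{\mathbb E}_t\hat U\to\mathbb E_tU$ in the same sense.

Condition on the earlier folds. A cell of probability $p$ contains $N'\sim\operatorname{Bin}(N,p)$ episodes. The mean squared error of its average is at most $\mathbb E[2C^2/(N'+1)]\le2C^2/(Np)$. Weighting by $p$ and summing over cells gives at most $2C^2/\sqrt N$. The population cell means of $\hat U$ differ from those of $U$ by at most $\|\hat U-U\|_{L^2}$ in $L^2$. The cell means of $U$ converge to $\mathbb E_tU$ by martingale convergence. This proves the claim.

*Step 2: estimated coefficients.* On the first fold, compute $\tilde x_t=\phi_t-\hat{\mathbb E}_t\bar\phi_{t+1}$, which converges to $(D\phi)_t$. On the second, let $\tilde\theta$ set the average of $\sum_t\tilde x_t\delta_t(\theta)$ to zero. The matrix of this system converges to $\langle D\phi,D\phi^\top\rangle$, which is positive definite because $D$ is injective. The average at $\theta_0$ tends to zero. Thus $\tilde\theta\to\theta_0$ in probability.

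For $t=H,\dots,1$, use a fresh fold to compute

$$
\hat K_t=\hat{\mathbb E}_t\big[\delta_t(\tilde\theta)^2+\rho_{t+1}\hat c_{t+1}\hat K_{t+1}\big],\qquad
\hat\psi_t=\phi_t-\hat{\mathbb E}_t\big[\bar\phi_{t+1}-\hat c_{t+1}\hat\psi_{t+1}\big].
$$

Obtain $\hat c_t$ and $\hat\alpha_t$ from $\hat K_t\ge0$ by (1) and (3). These maps are bounded and Lipschitz because $\kappa>0$. On the event $\|\tilde\theta-\theta_0\|\le1$, all the estimates are bounded by constants. By Step 1 and induction, they are consistent in $L^2$. So are $\hat c_{1:t}$ and the trace $\hat e_t=\hat c_t\hat e_{t-1}+\hat\alpha_t\hat\psi_t$.

*Step 3: expansion.* For finite $\kappa$, apply (2) with these estimates to the remaining episodes, over which $\mathbb P_n$ now averages. Put

$$
\hat\Lambda=\mathbb P_n\sum_t\hat e_t(\phi_t-\bar\phi_{t+1})^\top,\qquad
\hat\eta=\mathbb P_n\Big[\bar\phi_1-\sum_t\hat c_{1:t}(\phi_t-\bar\phi_{t+1})\Big].
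$$

By (10) and Chebyshev's inequality given the folds, $\hat\Lambda\to\Lambda$ and $\hat\eta\to\eta$ in probability. Since $\delta_t$ is affine in $\theta$,

$$\hat J_\kappa-J_0=\mathbb P_n\Big[\varepsilon_0+\sum_t\hat c_{1:t}\varepsilon_t\Big]+\hat\eta^\top\hat\Lambda^{-1}\,\mathbb P_n\sum_t\hat e_t\varepsilon_t .$$

Replace $\hat c_{1:t}$ and $\hat e_t$ by their limits in the two averages. Given the folds, each change has mean zero and variance $o_P(1/n)$. Since $z_t=c_{1:t}+m^\top e_t$, we obtain

$$\hat J_\kappa-J_0=\mathbb P_n\iota_z+o_P(n^{-1/2}). \tag{12}$$

For $\kappa=\infty$, use $c=\rho$ and take $\hat\theta=\tilde\theta$. The summand of $\hat\eta$ then has mean zero by (6). Hence $\hat\eta^\top(\tilde\theta-\theta_0)=o_P(n^{-1/2})$, and (12) again holds. Restoring the $o(n)$ reserved episodes to the average does not affect (12).

*Step 4: bias.* By Lemma 2, the limit under $P_{n,s}$ is $N(\langle\omega y,W\rangle,v(\kappa))$. Balance and the Cauchy–Schwarz inequality give, for every $\xi$,

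$$|\langle\omega y,W\rangle|=|\langle\omega y,W-\phi^\top\xi\rangle|\le\beta(\kappa)\,\|W-\phi^\top\xi\|_\omega .$$

Thus the bias is at most $B\beta(\kappa)$. If $\beta(\kappa)>0$, the direction $s^h$ with $h=B/(\kappa\beta(\kappa))$ has size $B$ and gives mean $-h\kappa\beta(\kappa)^2=-B\beta(\kappa)$. ∎

**Proof of Theorem 2.** *Part 1.* Apply Lemma 4 at $\kappa$. Let $h_*=B/(\kappa\beta)$ if $\beta>0$, and let $h_*>0$ be arbitrary otherwise. Put $M(h)=\mathbf E_hY$. For $|h|\le h_*$ the direction $s^h$ has size at most $B$, so

$$|M(h)-hF|\le b,\qquad\operatorname{Var}_h(Y)\le w .$$

Since $\mathbf E_0Y^2<\infty$ and $\Delta$ is Gaussian, we may differentiate $M(h)=\mathbf E_0[Ye^{h\Delta-h^2v/2}]$ under the expectation. The derivative is continuous, and for $|h|\le h_*$,

$$M'(h)=\operatorname{Cov}_h(Y,\Delta)\le\sqrt{wv}.$$

Consequently

$$2h_*F-2b\ \le\ M(h_*)-M(-h_*)\ \le\ 2h_*\sqrt{wv}. \tag{13}$$

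Dividing by $2h_*$ gives (5). If $\beta=0$, also let $h_*\to\infty$.

*Part 2.* There are three cases.

- If $b=0$, then (5) gives $w\ge v(\kappa)$ for all finite $\kappa$. Hence $w\ge v(\infty)$, and we take $\kappa=\infty$.
- If $0<b<B\beta(0)$, continuity gives a finite $\kappa>0$ with $b=B\beta(\kappa)$. Then (5) reduces to $w\ge v(\kappa)$.
- If $b\ge B\beta(0)$, let $\kappa\downarrow0$ in (5). Since $\kappa\beta(\kappa)\le\sqrt{\kappa F(\kappa)}\to0$, we obtain $w\ge v(0)$, and we take $\kappa=0$.

*Part 3.* In both cases of the definition of $h_*$, we have $B\beta=h_*\kappa\beta^2$. The left side of (13) is therefore at least $2h_*v$. Also $M'\le v$ on $[-h_*,h_*]$. Continuity forces $M'=v$ on this interval. In particular,

$$\operatorname{Var}_0(Y-\Delta)=\operatorname{Var}_0(Y)-2M'(0)+v\le0 .$$

So $Y=\Delta+a$ almost surely for a constant $a$. The bias bounds at $\pm h_*$ read $|a\mp B\beta|\le B\beta$, which gives $a=0$.

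Every subsequence has a further subsequence with this property. Hence $T_n-J_0=\mathbb P_n\iota_z+o_P(n^{-1/2})$ under $P_0$. The claim follows from (12) and contiguity. ∎

**Proof of Theorem 3.** Theorem 1 gives $\operatorname{MSE}_B(\hat J_{B^2})=F(B^2)$.

For the lower bound, take $T$ with finite risk and apply Lemma 4 with $\kappa=B^2$. The variable $\Delta/\sqrt v$ is $N(\nu,1)$ with $\nu=h\sqrt v$. The constraint on the size is $|\nu|\le\tau=\sqrt v/(B\beta)$. The variable $Y$ is a randomized estimator of $hF=F\nu/\sqrt v$, and randomization cannot reduce squared error. The bounded normal mean inequality gives

$$\operatorname{MSE}_B(T)\ge\frac{F^2}{v}\cdot\frac45\cdot\frac{\tau^2}{1+\tau^2}=\frac45\cdot\frac{F^2}{v+B^2\beta^2}=\frac45F .$$

If $\beta=0$, let $\tau\to\infty$.

If all limit laws of $T$ have the same variance, then $\operatorname{MSE}_B(T)=b^2+w$. Theorem 2(2) and Lemma 1 bound this below by $F(B^2)$. ∎

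**Proof of Proposition 1.** The error $\varepsilon_t$ is a function of $(S_t,A_t,R_t,S_{t+1})$. By the Markov property, $\sigma_t^2$ and $(D\phi)_t$ are functions of $(S_t,A_t)$. The first claim follows by backward induction in (1) and (3). For the second, apply the same induction to $(S_t,A_t,\rho_{1:t})$, which is also Markov. ∎

**Proof of Theorem 4.** The state is *long* with probability $2^{-k}$ and *short* otherwise. It never changes during an episode. In the long state, $\pi$ always plays action 1. In the short state, $\pi$ plays action 1 for $t\le k$ and is uniform afterwards. Rewards are independent uniform signs, and the critic is zero. Thus $Q=0$, $\sigma_0=0$, and $\sigma_t=1$ for $t\ge1$.

*The optimal risk.* Take $z'_t=\rho_{1:t}$ in the short state and $z'_t=0$ in the long state, for $t\ge1$. Then $V(z')\le H2^k$. The only nonzero term of $g(z')$ is $g_1=-\rho_1$ in the long state. For either choice of $\omega$, we can write $g(z')=\omega y'$ with $\|y'\|_\omega^2\le2\cdot2^{-k}$. Since $B^2=4^k$, inequality (9) gives

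$$F(B^2)\le(H+2)2^k. \tag{14}$$

*Ratio rules.* Let $z_t=f_t(\rho_1,\dots,\rho_t)$, so that $T_n=\mathbb P_n\iota_z$. Put $u_t=2^{-t}f_t(2,\dots,2)$ and $u_0=1$. Let $E_t=\{\rho_1=\dots=\rho_t=2\}$ and $a_t=4^t\Pr(E_t)$. Then $a_t=2^t$ for $t\le k$ and $a_t=2^{t-k}$ for $t>k$. In particular, $\sum_t1/a_t\le2$ and $a_H=4^k$.

On $E_t$ we have $g_t(z)=2^t(u_t-u_{t-1})$. Define

$$G=\sum_t\mathbb E[g_t(z)^2\mathbf 1_{E_t}]=\sum_ta_t(u_t-u_{t-1})^2 .$$

Let $W_t=B\,g_t(z)\mathbf 1_{E_t}/\sqrt{2G}$, or $W=0$ if $G=0$. Take $s_0=0$ and $s_t=(DW)_tR_t$. Since $\omega\le2$, Lemma 2 shows that this direction has size at most $B$ and produces squared bias $B^2G/2$. The variance is at least $\mathbb E[z_H^2\mathbf 1_{E_H}]=4^ku_H^2$. Hence

$$\operatorname{MSE}_B(T)\ge4^k(u_H^2+G/2).$$

By the Cauchy–Schwarz inequality,

$$1=\Big(u_H-\sum_t(u_t-u_{t-1})\Big)^2\le\Big(1+\sum_t\frac2{a_t}\Big)\Big(u_H^2+\frac G2\Big)\le5\Big(u_H^2+\frac G2\Big).$$

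Thus $\operatorname{MSE}_B(T)\ge4^k/5$. Comparison with (14) proves the theorem. ∎

**Proof of Theorem 5.** *Upper bound.* Let $\zeta=1/(1+\ell)$ and $w_i=v(\infty)(1+\zeta)^{-i}$. Let $L$ be the largest index with $w_L>v(0)$, or $L=0$ if $r=1$. By Lemma 1, there are $\infty=\kappa_0>\dots>\kappa_L>0$ with $v(\kappa_i)=w_i$.

Start from $\hat J_{\kappa_L}$. For $i=L-1,\dots,0$, project the current value onto the interval with center $\hat J_{\kappa_i}$ and radius $\ell\sqrt{w_i/n}$. Let $T_n$ be the result.

Fix $B$, write $F=F(B^2)$, and let $j$ be the largest index with $\kappa_j\ge B^2$. Monotonicity and the choice of grid give

$$w_j\le(1+\zeta)v(B^2)\le(1+\zeta)F,\qquad B\beta(\kappa_i)\le\sqrt F\quad(i\le j).$$

Under a direction of size at most $B$, the scaled errors of the $\hat J_{\kappa_i}$ converge jointly to $b_i+\sqrt{w_i}Z_i$. Here each $Z_i$ is standard normal, and $|b_i|\le\sqrt F$ for $i\le j$.

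After step $j$, the current value lies in the $j$-th interval. The projection of a number $u$ onto an interval $I$ has absolute value at most $\max\{|u|,\operatorname{dist}(0,I)\}$. By continuous mapping, the limiting scaled error of $T_n$ is therefore bounded in absolute value by

$$\sqrt F+\sqrt{w_j}\,(|Z_j|+\ell)+\max_{i<j}\sqrt{w_i}\,(|Z_i|-\ell)_+ .$$

The second term has $L^2$ norm at most $\sqrt{(1+\zeta)F}\,(1+\ell)\le(\ell+\frac32)\sqrt F$. For the third, $\mathbb E(|Z_i|-\ell)_+^2\le e^{-\ell^2/2}=1/r$, so its second moment is at most

$$\frac1r\sum_iw_i\le v(0)\,\frac{1+\zeta}{\zeta}\le(\ell+2)F .$$

Minkowski's inequality gives the upper bound.

*Lower bound.* Take $\Gamma'>\Gamma$ and an estimator with $\operatorname{MSE}_B(T)\le\Gamma'F(B^2)$ for all $B>0$. Apply Lemma 4 with $\kappa=\infty$. Set

$$U=\frac{Y}{\sqrt{v(\infty)}},\qquad Z=\frac{\Delta}{\sqrt{v(\infty)}},\qquad\nu=1+\sqrt{\Gamma'},\qquad h=\frac{\nu}{\sqrt{v(\infty)}}.$$

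Under $\mathbf P_h$ we have $Z\sim N(\nu,1)$. The direction $s^0$ has size zero, and $s^h$ has finite size. Since $\inf F=v(0)$ and $F\le v(\infty)$,

$$\mathbf E_0U^2\le\Gamma'/r,\qquad\mathbf E_h(U-\nu)^2\le\Gamma' .$$

The second inequality gives $\mathbf E_hU\ge1$ and $\mathbf E_hU^2\le4\nu^2$.

Let $x=2\sqrt{\log4\nu}$, so that $\mathbf P_h(Z>\nu+x)\le(4\nu)^{-2}$. By the Cauchy–Schwarz inequality, this event contributes at most $1/2$ to $\mathbf E_hU$. On its complement, $d\mathbf P_h/d\mathbf P_0\le e^{\nu^2/2+\nu x}$. Hence

$$\frac14\le\mathbf E_h\big[U^2\mathbf 1\{Z\le\nu+x\}\big]\le e^{\nu^2/2+\nu x}\,\frac{\Gamma'}r\le e^{\nu^2/2+\nu x}\,\frac{\nu^2}r .$$

Take logarithms and let $\Gamma'\downarrow\Gamma$ to obtain the second inequality of the theorem. As $r\to\infty$, it gives $\Gamma\ge(2-o(1))\log r$, and the upper bound gives $\Gamma\le(2+o(1))\log r$. ∎
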